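# Predicting the Natural Policy Gradient in Finite-Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural Policy Gradient (NPG) converges to the optimal value of a finite-horizon Markov Decision Process (MDP). When several policies are optimal it also selects one of them, and this can take exponentially many iterations. We ask whether the selected policy can be computed without running the algorithm, and show that the answer depends on the magnitude of the step size. With a constant step size $\eta$, the $t$-th iterate and the limit can be computed to accuracy $\varepsilon$ in time polynomial in the input length, $\eta$, $\log t$ and $\log(1/\varepsilon)$. The dependence on $\eta$ is necessary. Deciding which of two optimal actions NPG prefers in the limit is PSPACE-complete when $\eta$ is written in binary, and requires time $\eta^{\Omega(1)}$ under the Exponential Time Hypothesis. Both lower bounds hold with 16 states and two actions. In contrast, under the increasing schedule $\eta(H/(H-1))^t$, where $H$ is the horizon length, prediction takes polynomial time for every $\eta$.

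## 1 Introduction

The Natural Policy Gradient (Kakade, 2001) is a basic method of Reinforcement Learning, and the convergence of its values is well understood (Agarwal et al., 2021). Barua and Khodadadian (2026a) recently analyzed it in finite-horizon MDPs with horizon-dependent transition kernels. They proved an $\mathcal O(H^2/t)$ rate for constant step sizes and a geometric rate for a schedule that depends only on $H$. They also noted that backward induction solves the same problem in one pass, and that an NPG step becomes greedy as its step size grows.

Backward induction identifies the optimal actions, but it does not tell us how NPG divides its probability among them. This leads to our question: *can the policy produced by NPG also be computed efficiently?*

There are two obstacles. First, resolving an action gap $\Delta$ takes NPG on the order of $1/(\eta\Delta)$ iterations, which can be exponential in the input length. Second, the logits retain every past action-value, so the limit depends on the whole trajectory. Our contributions are the following.

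- **Fast prediction.** For constant $\eta$, any iterate and the limit can be computed in time polynomial in $\eta$ and the input length. The iterate $\pi_t$ needs only polylogarithmically many policy evaluations in $t$ and $1/\varepsilon$ (Theorem 1). For the horizon-only schedule, the time is polynomial in the input length alone (Corollary 1).
- **Hardness.** With $\eta$ in binary, predicting the limit is PSPACE-complete (Theorem 2). The hard instances have 16 states, and the computation is encoded in the dependence of the kernels on the horizon.
- **Dependence on the step size.** Under the Exponential Time Hypothesis, the cost of prediction is $\eta^{\Theta(1)}$, up to factors polynomial in the input length (Theorems 1 and 3).

### 1.1 Related work

Table 1 lists the closest results.

| Paper | Dynamics | Result on the selected policy |
|---|---|---|
| Hu et al. (2022) | Natural actor-critic | Bound on divergence from the maximum-entropy optimal policy |
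| Müller and Cayci (2024) | Continuous-time NPG | Limit is the generalized maximum-entropy optimal policy |
| Li and Wei (2026) | Constant-step policy mirror descent | The policies converge |
| Fearnley and Savani (2015) | Single-switch policy iteration | Output is PSPACE-complete to predict |
| **This paper** | **Discrete-time NPG** | **Computable in time polynomial in $\eta$; PSPACE-complete in general** |

*Table 1: Results on which optimal policy an algorithm selects.*

In discounted MDPs, Müller and Cayci (2024) identify the NPG flow with the path of entropy-regularized optimal policies. Every point of the flow therefore solves a convex program. The discrete iterates leave this path (Section 5), and we know of no earlier subexponential method for computing their limit. Barua and Khodadadian (2026b) bound from below the number of iterations that NPG itself needs, whereas our lower bounds apply to every algorithm that predicts it. Hardness of prediction is also known for value iteration with a binary horizon (Balaji et al., 2019) and for online gradient descent (Chatziafratis et al., 2019).

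Several ingredients come from earlier work. Lemmas 1 and 2 adapt the arguments behind the gap-dependent rates of Khodadadian et al. (2021) and Müller and Cayci (2024). Taking a few steps and then extrapolating is the projective integration of Gear and Kevrekidis (2003); our contribution is the uniform high-order estimate that justifies it for NPG. Evaluating quantifiers by layered sums that cancel themselves follows Kawamura (2010) and the uncomputation of Bennett (1973). Theorem 3 uses iterated tent maps, as in Telgarsky (2016).

## 2 Preliminaries

### 2.1 Finite-Horizon Markov Decision Process

An MDP has finite sets $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$, a horizon length $H\ge2$, kernels $P^h$, and rewards $R^h(s,a)\in[0,1]$ for $h\in[H]$. Write $P^hf(s,a)=\sum_{s'}P^h(s'\mid s,a)f(s')$. The values of a policy $\pi=(\pi^1,\dots,\pi^H)$ are given by $V^{\pi,H+1}=0$ and
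$$Q^{\pi,h}=R^h+P^hV^{\pi,h+1},\qquad V^{\pi,h}(s)=\sum_a\pi^h(a\mid s)Q^{\pi,h}(s,a).$$
A star denotes optimal values. Exact NPG from the uniform policy is the recursion
$$\Theta_0=0,\qquad \pi_t^h(\cdot\mid s)=\operatorname{softmax}\Theta_t^h(s,\cdot),\qquad \Theta^h_{t+1}=\Theta^h_t+\eta_tQ^{\pi_t,h}.\tag{1}$$
We consider the *constant schedule* $\eta_t=\eta$ and the *horizon-only schedule* $\eta_t=\eta(H/(H-1))^t$. Put $\Lambda_t=\sum_{\tau<t}\eta_\tau$.

Define $g_t^h=V^{\star,h}-V^{\pi_t,h}$ and $\Delta^h(s,a)=V^{\star,h}(s)-Q^{\star,h}(s,a)$. Both are nonnegative, and
$$V^{\star,h}(s)-Q^{\pi_t,h}(s,a)=\Delta^h(s,a)+P^hg_t^{h+1}(s,a).\tag{2}$$
An action is *optimal* if $\Delta^h(s,a)=0$. Let $\Delta_{\min}$ be the least positive value of $\Delta$, or $1$ if there is none. We write $\|\pi-\pi'\|=\max_{h,s}\|\pi^h(\cdot\mid s)-\pi'^h(\cdot\mid s)\|_1$ and $\nabla f(t)=f(t+1)-f(t)$, and we set
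$$B=\lceil3\eta H^2\rceil+7H\lceil\log_2|\mathcal A|\rceil .$$

We use one known fact about NPG (Barua and Khodadadian, 2026a, Lemma 2). A step of any size $\eta_t>0$ from a full-support policy satisfies
$$\log\sum_a\pi_t^h(a\mid s)\,e^{\eta_tQ^{\pi_t,h}(s,a)}\le\eta_tV^{\pi_{t+1},h}(s).\tag{3}$$

### 2.2 Prediction Problems

All inputs are rational and written in binary, and $\ell$ denotes their total length. The $H$ kernels are listed explicitly, so $H\le\ell$. The limit $\pi_\infty$ exists by Lemma 2 below.

- **PREDICT.** Given an MDP, $\eta>0$, $t\in\{1,2,\dots\}\cup\{\infty\}$ and $\varepsilon\in(0,1)$, output a policy $\hat\pi$ with $\|\hat\pi-\pi_t\|\le\varepsilon$.
- **CHOICE.** Given an MDP, a constant step size $\eta$, and a state $s$ with the promise that $\pi^1_\infty(1\mid s)\notin(1/3,2/3)$, decide whether $\pi^1_\infty(1\mid s)\ge2/3$.

Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 works out an example, and Section 6 concludes. All proofs are in the Appendix.

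## 3 Fast Prediction

The first three lemmas hold for both schedules.

**Lemma 1 (Cumulative gap).** *For all $h$, $s$ and $t$,*
$$G^h(s):=\sum_{\tau\ge0}\eta_\tau g_\tau^h(s)\le B-2-\log|\mathcal A|,\qquad \sum_a\pi_t^h(a\mid s)\,e^{\Lambda_t\Delta^h(s,a)}\le e^{B-2}.$$

**Lemma 2 (The selected policy).** *The iterates converge to*
$$\pi_\infty^h(a\mid s)\ \propto\ \mathbf 1\{\Delta^h(s,a)=0\}\exp\big(-P^hG^{h+1}(s,a)\big),$$
*and $\|\pi_t-\pi_\infty\|\le4H^2\Delta_{\min}^{-1}\,e^{B-\Lambda_{t-1}\Delta_{\min}}$ for $t\ge1$.*

Thus NPG penalizes an optimal action by the total error it has ever made downstream of that action. The difficulty is to sum the series $G$.

Errors at horizon $h$ influence only the updates at earlier horizons. For this reason, polynomially many bits of precision suffice even over exponentially many iterations.

**Lemma 3 (Stability).** *Let $\Theta_\tau$ follow the update in (1) from any initial logits. Let $\hat\Theta_\tau$ start from the same logits and follow the same update, with an error $\xi_\tau$ added at step $\tau$. Then*
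$$\max_{\tau\le t}\|\hat\Theta_\tau-\Theta_\tau\|_\infty\le(1+\Lambda_tH^2)^H\sum_{\tau<t}\|\xi_\tau\|_\infty .$$

### 3.1 Constant Step Size

Let $M=40H^2B$. The key estimate says that, after $T$ iterations, the action-values vary like an analytic function on the time scale $T/M$. It does not depend on the number of states or on the action gaps.

**Lemma 4 (Differences of all orders).** *Let $T\ge1$, and let $\pi'_0$ be a full-support policy such that*
$$\sum_a\pi_0'^{\,h}(a\mid s)\,e^{\eta T\Delta^h(s,a)}\le e^B\qquad\text{for all }h,s.\tag{4}$$
*Let $\pi'_j$ be the NPG iterates from $\pi'_0$ with constant step size $\eta$. For all integers $1\le k\le r\le T/M$ and $0\le j\le r-k$, the differences in $j$ satisfy*
$$\big|\nabla^kQ^{\pi'_j,h}(s,a)\big|\le\frac{k!}{20\,\eta\,r^{k+1}}.$$

For a finite target $t$, set $\delta=\frac\varepsilon2(1+\eta tH^2)^{-H}$ and $D=\lceil\log_2(3t/\delta)\rceil$.

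**Algorithm.** Start with $T=0$ and $\hat\Theta=0$. While $T<t$, let $L=\min\{\lfloor T/(2M)\rfloor,\ t-T\}$ and do one of the following.

1. If $L\le D$, take one NPG step and increase $T$ by $1$.
2. If $L>D$, compute the action-values $Q_0,\dots,Q_{D-1}$ of the first $D$ policies of an NPG run started at $\hat\Theta$. Then *jump*:
$$\hat\Theta\leftarrow\hat\Theta+\eta\sum_{k=0}^{D-1}\binom L{k+1}\nabla^kQ_0,\qquad T\leftarrow T+L.\tag{5}$$

Finally, return $\operatorname{softmax}\hat\Theta$.

**Theorem 1 (Fast prediction).** *For the constant schedule, PREDICT can be solved in time polynomial in $\ell$ and $\eta$, including the case $t=\infty$. For finite $t$, the algorithm above does so with $\mathcal O(MD\log(2t))$ policy evaluations, where*
$$M=\mathcal O(\eta H^4+H^3\log|\mathcal A|),\qquad D=\mathcal O\big(H\log(2+\eta tH)+\log(t/\varepsilon)\big).$$

In particular, prediction takes polynomial time at the step size $\eta=\log|\mathcal A|/H$ used by Barua and Khodadadian (2026a), taken to any rational precision.

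### 3.2 Horizon-only Step Size Schedule

Under this schedule, $\Lambda_t$ exceeds $B/\Delta_{\min}$ after polynomially many steps, so no extrapolation is needed.

**Corollary 1.** *For the horizon-only schedule, PREDICT can be solved in time polynomial in $\ell$.*

## 4 Hardness of Prediction

We make each horizon execute one instruction of a program. A register of this program holds an entire sequence $x:\{0,1,\dots\}\to\mathbb R$ with $x(0)=0$, indexed by the NPG iteration.

Let $\chi(u)$ equal $1$, $\frac12$ or $0$ according as $u>0$, $u=0$ or $u<0$. The *gate* is the operator
$$\Gamma[x](t)=\sum_{\tau<t}\chi(x(\tau))\,\nabla x(\tau).$$

**Definition 1.** A *program* acts on registers $X_1,\dots,X_R$, which carry *scales* $K_1,\dots,K_R$. Initially $X_1(t)=t$, the other registers are zero, and all scales equal $1$. There are two kinds of instruction.

- *Linear:* $X_i\leftarrow\sum_jc_jX_j$ with rational $c_j$. The scale of $X_i$ becomes $\max\{1,\lceil\sum_j|c_j|K_j\rceil\}$.
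- *Gate:* $X_i\leftarrow\Gamma[X_i]$. The scale is unchanged.

The last instruction is a gate, and its input $z$ is the *output* of the program. The program is *$N$-regular* if every gate input $x$ satisfies two conditions: $|x(t)|\ge1$ for all $t\ge1$; and for each $t>N$, either $\nabla x(t)=0$ or $|x(t)|\ge t-N$.

**Lemma 5 (NPG executes programs).** *Consider an $N$-regular program with $R$ registers, $H-1$ instructions, output $z$, and largest scale $K$. One can construct in polynomial time an MDP with $2R$ states, two actions and horizon length $H$, together with a state $s$, with the following property. For every constant step size $\eta\ge2K\log(2KH(N+2))$,*
$$\big|\pi_t^1(1\mid s)-\mathbf 1\{z(t)>0\}\big|\le e^{-\eta/(2K)}<\tfrac13\qquad\text{for all }t\ge1.$$
*The only nonzero reward is a reward of $1$ at one state at horizon $H$.*

For $b\subseteq[N]$, define the *counter* $C_b(t)=|\{\tau\in b:\tau<t\}|$. Put $E=C_{[N]}$ and $I(t)=\mathbf 1\{t\ge1\}$. Call a sequence *settled* if it is integer-valued, vanishes at $0$, and is constant on $t>N$. The next lemma shows that the difference of two gates can count the iterations at which a condition holds.

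**Lemma 6 (Filter).** *The sequences $I$ and $E$ can be produced by $\mathcal O(1)$ instructions on two registers. If $u$ is settled, $k\in\mathbb Z$ and $b\subseteq[N]$, then*
$$C_{b\cap\{u\ge k\}}=\Gamma[w+C_b]-\Gamma[w],\qquad w=(N+1)\big(2u-(2k-1)I\big).\tag{6}$$
*All the gates involved meet the conditions for $N$-regularity.*

Programs have no feedback. Nevertheless, filters can extract the binary digits of $t$, and counters can store intermediate truth values.

**Lemma 7 (Quantified formulas).** *Let $\Phi$ be a quantified 3-CNF formula with $n$ variables, and let $N=4^n$. One can construct in polynomial time an $N$-regular program with eight registers whose output, for $t>N$, equals $1$ if $\Phi$ is true and $-1$ otherwise.*

**Theorem 2 (PSPACE-completeness).** *PREDICT can be solved in polynomial space, and CHOICE is PSPACE-complete. Hardness holds with 16 states and two actions, both of which are optimal at the queried state.*

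We use the Exponential Time Hypothesis (ETH) in the form given by Impagliazzo et al. (2001). It states that, for some $c_0>0$, 3-SAT with $n$ variables and $m$ clauses cannot be decided in time $\mathcal O(2^{c_0(n+m)})$.

**Theorem 3 (Dependence on the step size).** *Under ETH, there is $c>0$ such that no algorithm solves CHOICE for $\eta\ge1$ in time $\eta^c\operatorname{poly}(\ell)$, even with 16 states and two actions.*

**Discussion.** A single NPG step with large $\eta$ is nearly greedy, and policy iteration reaches an optimal policy within $H$ iterations. Nevertheless, the MDP built for Theorem 2 encodes the formula for *every* sufficiently large constant $\eta$. The reason is that NPG becomes greedy with respect to the sum of all past action-values, and this sum serves as memory. A geometric schedule outweighs that memory after polynomially many steps. Its steps are larger, yet it is easier to predict.

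Scaling the rewards is equivalent to scaling $\eta$. Hence, for step size $1$ and nonnegative integer rewards, CHOICE takes polynomial time if the rewards are written in unary and is PSPACE-complete if they are written in binary.

## 5 An Example

The selected policy already depends on $\eta$ when $H=2$. At horizon $1$, let both actions have reward $0$. Action $1$ leads to a state whose two actions pay $1$ and $0$. Action $2$ leads to a state where both actions pay $1$. Both initial actions are optimal. With $\sigma(u)=1/(1+e^{-u})$, Lemma 2 gives
$$\pi_\infty^1(1\mid s)=\sigma\Big(-\eta\sum_{t\ge0}\sigma(-\eta t)\Big).$$
As $\eta\to0$, this tends to $\sigma(-\log2)=1/3$. This is the maximum-entropy choice, which is uniform over the three optimal trajectories. The probability is about $0.276$ at $\eta=1$, and it tends to $0$ as $\eta\to\infty$.

## 6 Conclusion

We have determined the complexity of predicting exact NPG in finite-horizon MDPs. With a constant step size, the problem is solvable in time polynomial in $\eta$, this dependence is necessary under ETH, and the general problem is PSPACE-complete. With the horizon-only schedule, it is solvable in polynomial time. The best exponent of $\eta$, the least number of states needed for hardness, and the effect of sampling noise remain open.

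# Appendix

## A Fast Prediction: Proofs

We use the inequality
$$\|\operatorname{softmax}x-\operatorname{softmax}y\|_1\le\|x-y\|_\infty.\tag{7}$$
It holds because the derivative of softmax in a direction $v$ has $\ell_1$ norm $\mathbb E|v-\mathbb Ev|\le\sqrt{\operatorname{Var}v}\le\|v\|_\infty$.

### A.1 The Limit and Its Stability

**Proof of Lemma 1.** Fix $(h,s)$ and an optimal action $a^\star$. Summed over the first $t$ steps, the left side of (3) telescopes to
$$\log\Big(\frac1{|\mathcal A|}\sum_ae^{\Theta_t^h(s,a)}\Big)\ge\Theta_t^h(s,a^\star)-\log|\mathcal A|.$$
Together with (2), this gives
$$\sum_{\tau<t}\eta_\tau g_{\tau+1}^h(s)\le\log|\mathcal A|+\max_{s'}G^{h+1}(s').$$
Let $\kappa=\eta_{\tau+1}/\eta_\tau\in\{1,H/(H-1)\}$. Then
$$G^h(s)\le\eta H+\kappa\Big(\log|\mathcal A|+\max_{s'}G^{h+1}(s')\Big),\qquad G^{H+1}=0.$$
Since $\kappa\le2$ and $\sum_{k<H}\kappa^k\le3H$, we obtain
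$$G^h(s)\le3\eta H^2+6H\log|\mathcal A|\le B-2-\log|\mathcal A|.$$
By (2) again,
$$\pi_t^h(a\mid s)\le e^{\Theta_t^h(s,a)-\Theta_t^h(s,a^\star)}\le\exp\Big(-\Lambda_t\Delta^h(s,a)+\max_{s'}G^{h+1}(s')\Big).$$
Multiplying by $e^{\Lambda_t\Delta^h(s,a)}$ and summing over $a$ proves the second claim. ∎

**Proof of Lemma 2.** By Lemma 1, $\pi_t$ gives total probability at most $p_t=e^{B-\Lambda_t\Delta_{\min}}$ to the nonoptimal actions at any $(h,s)$. Averaging (2) over $\pi_t$ gives $g_t^h\le Hp_t+\max g_t^{h+1}$, so $g_t^h\le H^2p_t$. Since $\eta_\tau\le2(\Lambda_\tau-\Lambda_{\tau-1})$ for $\tau\ge1$,
$$\sum_{\tau\ge t}\eta_\tau g_\tau^h\le2H^2\int_{\Lambda_{t-1}}^\infty e^{B-u\Delta_{\min}}\,du=\frac{2H^2p_{t-1}}{\Delta_{\min}}.$$
Conditioning $\pi_t^h(\cdot\mid s)$ on the optimal actions moves it by at most $2p_t$ in $\ell_1$. The conditioned distribution has logits $-\sum_{\tau<t}\eta_\tau P^hg_\tau^{h+1}(s,\cdot)$. By (7), it lies within $2H^2p_{t-1}/\Delta_{\min}$ of the stated limit. The claim follows because $\Delta_{\min}\le H$. ∎

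**Proof of Lemma 3.** Let $e_h$ be the largest logit error over times $\tau\le t$ and horizons $i\ge h$, with $e_{H+1}=0$. For $i\ge h$, the function $Q^{\pi,i}$ depends only on the decision rules at horizons above $h$. By (7) and the Bellman recursion, its error is at most $H^2e_{h+1}$. Hence
$$e_h\le\sum_{\tau<t}\|\xi_\tau\|_\infty+\Lambda_tH^2e_{h+1}.$$
Iterating from $h=H$ down to $h=1$ proves the claim. ∎

### A.2 Differences of All Orders

**Proof of Lemma 4.** For $f:\{0,\dots,r\}\to\mathbb R$, define
$$[f]_k=\max_{0\le j\le r-k}|\nabla^kf(j)|,\qquad\|f\|_r=\sum_{k=0}^r\frac{r^k}{k!}[f]_k.$$
The product rule
$$\nabla^k(f_1f_2)(j)=\sum_{i=0}^k\binom ki\nabla^if_1(j)\,\nabla^{k-i}f_2(j+i)$$
shows that $\|f_1f_2\|_r\le\|f_1\|_r\|f_2\|_r$. Also $\|1\|_r=1$. Expanding in power series therefore gives
$$\|e^f-1\|_r\le e^{\|f\|_r}-1,\qquad\|1/f\|_r\le\frac1{1-\|f-1\|_r}\quad\text{if }\|f-1\|_r<1.$$
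The partial sum $\Sigma f(j)=\sum_{i<j}f(i)$ satisfies $[\Sigma f]_0\le r[f]_0$ and $[\Sigma f]_k\le[f]_{k-1}$ for $k\ge1$. Hence $\|\Sigma f\|_r\le2r\|f\|_r$.

In this proof, $g^h(s)$ denotes the sequence $j\mapsto V^{\star,h}(s)-V^{\pi'_j,h}(s)$. Put
$$m_h=\eta r\max_s\|g^h(s)\|_r,\qquad\beta=\frac{rB}T\le\frac1{40H^2}.$$
We prove $m_h\le2(H-h+1)\beta$ by backward induction, starting from $m_{H+1}=0$.

Fix $(h,s)$, and let $\mathbb E$ denote expectation over $a\sim\pi_0'^{\,h}(\cdot\mid s)$. Define
$$c_a=\Delta^h(s,a)+P^hg^{h+1}(s,a),\qquad y_a=\eta r\Delta^h(s,a)+m_{h+1},\qquad\mu=\beta+m_{h+1}.$$
Then $\eta r\|c_a\|_r\le y_a$ and $\|\eta\Sigma c_a\|_r\le2y_a$. The induction hypothesis gives $\mu\le2H\beta\le1/20$. By (1) and (2),
$$g^h(s)=\frac{\mathbb E\big[c_a\,e^{-\eta\Sigma c_a}\big]}{\mathbb E\big[e^{-\eta\Sigma c_a}\big]}.\tag{8}$$

For $p\in\{2,4\}$ we have $pr/T\le1$. Jensen's inequality and (4) then give
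$$\mathbb Ee^{py_a}\le e^{pm_{h+1}}\big(\mathbb Ee^{\eta T\Delta^h(s,a)}\big)^{pr/T}\le e^{p\mu}.$$
We also use $e^x-1\le x/(1-x/2)$ for $0\le x<2$, and $ye^{2y}\le(e^{4y}-1)/4$ for $y\ge0$.

The denominator of (8) differs from $1$ in norm by at most $\mathbb Ee^{2y_a}-1\le e^{2\mu}-1\le3\mu$. The numerator, multiplied by $\eta r$, has norm at most
$$\mathbb E\big[y_ae^{2y_a}\big]\le\frac{e^{4\mu}-1}4\le\frac\mu{1-2\mu}.$$
Consequently,
$$m_h\le\frac{\mu}{(1-2\mu)(1-3\mu)}\le\mu+10\mu^2\le m_{h+1}+\beta+40H^2\beta^2\le m_{h+1}+2\beta.$$
This completes the induction and shows that $m_h\le2H\beta\le1/20$.

It follows that $[g^h(s)]_k\le k!/(20\eta r^{k+1})$. For $k\ge1$, (2) gives $\nabla^kQ^{\pi'_j,h}=-P^h\nabla^kg^{h+1}$, which proves the lemma. ∎

### A.3 The Algorithms

One NPG step from rational logits can be computed to absolute error $2^{-p}$ in time polynomial in $p$ and the bit lengths involved. Indeed, after subtracting the largest logit at each state, we need only exponentials of nonpositive numbers, divisions by numbers in $[1,|\mathcal A|]$, and the Bellman recursion.

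**Proof of Theorem 1.** First let $t$ be finite. We carry out each pass of the loop to error $2^{-D}$ and round the result to a multiple of $2^{-D}$.

*Error of one jump.* Suppose that $\operatorname{softmax}\hat\Theta$ satisfies (4) at the current time $T$. Let $Q_j$ be the action-values of the exact NPG run from $\hat\Theta$. Newton's forward formula with remainder gives
$$\sum_{j<L}Q_j=\sum_{k=0}^{D-1}\binom L{k+1}\nabla^kQ_0+\sum_{j=0}^{L-D-1}\binom{L-1-j}D\nabla^DQ_j.$$
The coefficients of the last sum add up to $\binom L{D+1}$. Apply Lemma 4 with $r=2L\le T/M$. The jump (5) then differs from $L$ exact steps by at most
$$\eta\,\frac{L^{D+1}}{(D+1)!}\cdot\frac{D!}{20\eta(2L)^{D+1}}\le2^{-D}.$$
Including numerical error, each pass adds an error of at most $3\cdot2^{-D}\le\delta/t$.

*Accumulated error.* Regard a jump as $L$ exact NPG steps, with one error added at the last of them. Suppose that all passes up to time $T$ obey the bound above. There are at most $t$ of them, so Lemma 3 gives $\|\hat\Theta-\Theta_T\|_\infty\le\varepsilon/2$. Each probability of $\operatorname{softmax}\hat\Theta$ is then at most $e^2$ times the corresponding probability of $\pi_T$. By Lemma 1, (4) holds at time $T$, so the next pass also obeys the bound.

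By induction and (7), the final policy is within $\varepsilon/2$ of $\pi_t$. The remaining $\varepsilon/2$ covers the rounding of the output.

*Cost.* A single step is taken only if $T<2M(D+1)$ or $t-T\le D$, so there are $\mathcal O(MD)$ single steps. Every jump except possibly the last multiplies $T$ by at least $1+1/(4M)$. There are therefore $\mathcal O(M\log(2t))$ jumps, each using $D$ evaluations.

An error $\delta'$ in each $Q_j$ changes (5) by at most $\eta D(2t)^D\delta'$. By Lemma 3, applied to the short run inside the jump, $\operatorname{poly}(\ell)$ bits of working precision suffice. The stored logits have magnitude at most $\eta tH+1$. The total time is thus polynomial in $\ell$ and $\eta$.

*The limit.* Backward induction computes $\Delta_{\min}$ exactly in polynomial time, so $\log(1/\Delta_{\min})\le\operatorname{poly}(\ell)$. Choose an integer $t_\star$ such that
$$\Lambda_{t_\star-1}\Delta_{\min}\ge B+\log\frac{16H^2}{\varepsilon\Delta_{\min}}.\tag{9}$$
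By Lemma 2, every $\pi_t$ with $t_\star\le t\le\infty$ is within $\varepsilon/2$ of $\pi_{t_\star}$. For the constant schedule, $t_\star$ can be chosen with $\operatorname{poly}(\ell)$ bits. It remains to compute $\pi_{t_\star}$ to accuracy $\varepsilon/2$ as above. ∎

**Proof of Corollary 1.** Here $\Lambda_{t-1}\ge\eta e^{(t-2)/H}$ for $t\ge2$, and $\log B\le\operatorname{poly}(\ell)$. Hence (9) holds for some $t_\star\le\operatorname{poly}(\ell)$. Run (1) for $\min\{t,t_\star\}$ steps. Since $\log(1+\Lambda_{t_\star})\le\operatorname{poly}(\ell)$, Lemma 3 shows that polynomially many bits give accuracy $\varepsilon/2$. ∎

## B Hardness of Prediction: Proofs

### B.1 From Programs to MDPs

**Proof of Lemma 5.** *Construction.* The states are $(i,+)$ and $(i,-)$ for $i\in[R]$. At horizon $H$, the state $(1,+)$ pays $1$ under both actions. All other rewards are zero. Horizon $H-k$ implements the $k$-th instruction as follows, and every state not mentioned stays where it is.

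- *Linear instruction, with new scale $K_i'$.* Under both actions, $(i,\pm)$ moves to $(j,\pm\operatorname{sgn}c_j)$ with probability $|c_j|K_j/K_i'$. Both states send their remaining probability to $(1,-)$.
- *Gate.* From $(i,+)$, action $1$ leads to $(i,+)$ and action $2$ leads to $(i,-)$.

The scales are integers whose bit lengths grow additively along the program, so the construction takes polynomial time.

*The sequences computed by NPG.* After $k$ instructions, let $h=H-k$ and define
$$\tilde X_i(t)=K_i\sum_{\tau<t}\big(V^{\pi_\tau,h}(i,+)-V^{\pi_\tau,h}(i,-)\big).$$
For $k=0$ we have $\tilde X_i=X_i$. A linear instruction acts on $\tilde X$ exactly as it acts on $X$, because the remaining probability cancels in the difference.

At a gate with input $\tilde x=\tilde X_i$, (1) shows that action $1$ has probability $\sigma(\eta\tilde x(t)/K_i)$ at $(i,+)$. The new register therefore has increments $\sigma(\eta\tilde x(t)/K_i)\nabla\tilde x(t)$. Thus NPG executes the program with $\chi$ replaced by a sigmoid.

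*Error bound.* Let $\alpha=\eta/(2K)$, so that $\alpha\ge1$, and let
$$d=\max_i\frac1{K_i}\sum_{t\ge0}\big|\nabla\tilde X_i(t)-\nabla X_i(t)\big|.$$
We claim that $d\le k(N+2)e^{-\alpha}$ after $k$ instructions. By the assumption on $\eta$, this implies $d\le1/(2K)$, and hence $|\tilde X_i(t)-X_i(t)|\le1/2$ for all $i$ and $t$.

Linear instructions do not increase $d$. Both kinds of instruction preserve the bound $|\nabla X_i|\le K_i$. At a gate with exact input $x$, write $\sigma_t=\sigma(\eta\tilde x(t)/K_i)$. The error in the new increment is
$$\sigma_t\big(\nabla\tilde x(t)-\nabla x(t)\big)+\big(\sigma_t-\chi(x(t))\big)\nabla x(t).$$
At $t=0$, both $\sigma_t$ and $\chi(x(t))$ equal $1/2$. For $t\ge1$, regularity and the induction hypothesis show that $\tilde x(t)$ has the sign of $x(t)$ and at least half its magnitude. Hence
$$|\sigma_t-\chi(x(t))|\le e^{-\alpha|x(t)|}.\tag{10}$$
Only times with $\nabla x(t)\ne0$ contribute to the second term. By regularity, the gate increases $d$ by at most
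$$Ne^{-\alpha}+\sum_{j\ge1}e^{-\alpha j}\le(N+2)e^{-\alpha}.$$
This proves the claim. The lemma is (10) applied to the last gate, with $s=(i,+)$. ∎

**Proof of Lemma 6.** For $t\ge1$ we have $\Gamma[2t](t)=2t-1$, so $I=2t-\Gamma[2t]$.

Let $w_0=(2N+1)I-2t$. For $t\ge1$, this sequence is odd, has increment $-2$, and is positive exactly when $t\le N$. Therefore
$$\Gamma[w_0]=\tfrac{2N-1}2\,I-2E,$$
which yields $E$. We compute $I$ in the second register and then overwrite the first register by $w_0$, $\Gamma[w_0]$ and $E$ in turn. Both gate inputs have magnitude at least $\max\{1,t-N\}$ for $t\ge1$.

In (6), for $t\ge1$ we have $|w(t)|\ge N+1$, and $w(t)>0$ exactly when $u(t)\ge k$. Since $0\le C_b\le N$, the sequence $w+C_b$ has the same sign as $w$ and magnitude at least $1$. The right side of (6) thus has increment $\mathbf 1\{u(t)\ge k\}\nabla C_b(t)$ for $t\ge1$, and increment $\frac12\nabla C_b(0)=0$ at $t=0$. This proves (6). Both gate inputs are constant on $t>N$. ∎

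A filter uses two scratch registers. Subtracting two filters gives the counter of $b\cap\{u=k\}$.

### B.2 PSPACE-Completeness

**Proof of Lemma 7.** Write $\Phi=\mathsf Q_ny_n\cdots\mathsf Q_1y_1\,\varphi$. Let $\theta_k=1$ if $\mathsf Q_k=\exists$ and $\theta_k=2$ if $\mathsf Q_k=\forall$. Define $F_0=\varphi$ and
$$F_k(y_{k+1},\dots,y_n)=\mathbf 1\Big\{\sum_{y_k\in\{0,1\}}F_{k-1}(y_k,\dots,y_n)\ge\theta_k\Big\}.$$
Then $F_n$ is the truth value of $\Phi$.

*The clock.* For $k=2n,\dots,0$, we construct settled sequences $q_k$ with $q_k(t)=\lfloor(t-1)/2^k\rfloor$ on $[N]$. Put $r_k=E-2^kq_k$, which then equals $(t-1)\bmod2^k$ on $[N]$. Start with $q_{2n}=0$. Given $q_{k+1}$, let $q_k$ be the counter of
$$\{t\in[N]:2^k\mid t\}=\big([N]\cap\{r_{k+1}=2^k-1\}\big)\ \sqcup\ \big([N]\cap\{r_{k+1}=2^{k+1}-1\}\big).$$
This takes four filters, and $q_k$ has the required values.

On $[N]$, the settled sequences
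$$y_k=q_{2k-2}-2q_{2k-1},\qquad v_k=q_{2k-1}-2q_{2k}\qquad(k\in[n])$$
take values in $\{0,1\}$. The $k$-th lowest base-4 digit of $t-1$ is $2v_k(t)+y_k(t)$.

*The clauses.* Let $o_0=\{t\in[N]:\varphi(y(t))=1\}$. Each clause is a threshold condition on an integer combination of the $y_k$. So $C_{o_0}$ is obtained from $E$ with one filter per clause.

*The quantifiers.* For $k=1,\dots,n$, define
$$c_k=C_{o_{k-1}}-2C_{o_{k-1}\cap\{v_k\ge1\}},\qquad o_k=[N]\cap\{r_{2k}=2\cdot4^{k-1}\}\cap\{c_k\ge\theta_k\}.$$
The sequence $c_k$ is settled, and $C_{o_k}$ is obtained with a constant number of further filters.

Divide $[N]$ into consecutive *$k$-blocks* of length $4^k$. The bits $y_{k+1},\dots,y_n$ are constant on each $k$-block. We claim that each $k$-block contains exactly $F_k(y_{k+1},\dots,y_n)$ elements of $o_k$. For $k=0$, this is the definition of $o_0$.

A $k$-block consists of four $(k-1)$-blocks, on which $(v_k,y_k)$ equals $(0,0),(0,1),(1,0),(1,1)$, in this order. By the induction hypothesis, they change $c_k$ by
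$$+F_{k-1}(0,\cdot),\quad+F_{k-1}(1,\cdot),\quad-F_{k-1}(0,\cdot),\quad-F_{k-1}(1,\cdot).$$
These changes cancel, so $c_k$ is zero at the start of every $k$-block. The condition $r_{2k}=2\cdot4^{k-1}$ holds only at the first time of the third sub-block. At that time, $c_k=F_{k-1}(0,\cdot)+F_{k-1}(1,\cdot)$. This proves the claim.

In particular, $|o_n|=F_n$. The output $z=2C_{o_n}-I$ is settled, is odd for $t\ge1$, and equals $2F_n-1$ for $t>N$. Together with Lemma 6, this shows that the program is $N$-regular.

*The registers.* We allocate them as follows:

- two hold $I$ and $E$;
- two are the scratch registers of the filters;
- two hold $q_{k+1}$ and the partial sum of the filters that form $q_k$;
- one accumulates the integer combination of clock sequences needed for the current test;
- one holds the current counter, or $c_k$.

Each clock sequence is recomputed from $q_{2n}=0$ whenever it is needed. To form $C_{o_k}$, we accumulate $r_{2k}$, place the counter of $[N]\cap\{r_{2k}=2\cdot4^{k-1}\}$ in a clock register, and filter it by $c_k$. Eight registers therefore suffice. The program has $\mathcal O(n|\Phi|)$ instructions, and its coefficients have $\mathcal O(n)$ bits. ∎

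**Proof of Theorem 2.** For membership, (9) reduces $t=\infty$ to a finite $t$ with $\operatorname{poly}(\ell)$ bits. Simulate (1) step by step with error at most $\delta/t$ per step, where $\delta=\frac\varepsilon2(1+\eta tH^2)^{-H}$. Store only the step counter and the current logits. This uses polynomial space, and it is accurate by Lemma 3 and (7). Taking $\varepsilon=1/10$ solves CHOICE. The horizon-only schedule is covered by Corollary 1.

Deciding quantified 3-CNF formulas is PSPACE-complete (Stockmeyer and Meyer, 1973). Given $\Phi$, apply Lemma 7 and then Lemma 5, with
$$\eta=2K\big\lceil\log_2(2KH(N+2))\big\rceil.\tag{11}$$
This integer has polynomially many bits, and the MDP has 16 states and two actions. Letting $t\to\infty$ in Lemma 5 gives $\pi_\infty^1(1\mid s)>2/3$ if $\Phi$ is true and $\pi_\infty^1(1\mid s)<1/3$ otherwise.

Finally, $|z(t)|\le1$ for all $t$, so the proof of Lemma 5 shows that the logit difference at $s$ stays bounded. Both actions therefore have positive limiting probability, and both are optimal by Lemma 2. ∎

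### B.3 Dependence on the Step Size

Each level of the clock above multiplies the scale by at least $N$. To keep $\log\eta$ linear in the size of the formula, we use an approximate clock and a single filter.

**Proof of Theorem 3.** Let $\varphi$ be a 3-CNF formula with $n$ variables and $m$ clauses. Put $J=n+3m$, $U=8J2^J$ and $N=2^{n+1}U$.

*An exact network.* Define
$$x_0=E,\qquad y_k=x_{k-1}-2^{n+1-k}UI,\qquad x_k=|y_k|\qquad(k\in[n]),$$
$$F=\min_{\text{clauses}}\ \max_{\text{literals}}(\pm y_k),$$
where each sign is that of the literal. This uses at most $J$ absolute values, maxima and minima. If $F(t)>0$, the signs of the $y_k(t)$ give a satisfying assignment. Hence $F\le0$ when $\varphi$ is unsatisfiable.

Conversely, given a satisfying assignment, set $x_n=U$ and $x_{k-1}=2^{n+1-k}U\pm x_k$, taking the plus sign when variable $k$ is true. By induction, $x_k$ is an odd multiple of $U$ in $(0,2^{n+1-k}U)$. At time $t=x_0+1\in[N]$, every $y_k(t)$ has the prescribed sign and magnitude at least $U$. Hence $F(t)\ge U$.

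*An approximate positive part.* For a settled sequence $x$, let
$$\rho[x]=\tfrac12\Gamma[2x+I]+\Big(x(1)_+-\tfrac{2x(1)+1}4\Big)I.$$
The reduction can compute $x(1)$ in polynomial time. The gate input is settled and odd for $t\ge1$, so it meets the regularity conditions. The sequence $\rho[x]$ is settled, with
$$\rho[x](1)=x(1)_+,\qquad\nabla\rho[x](t)=\mathbf 1\{x(t)\ge0\}\nabla x(t)\quad(t\ge1).$$
For $t\ge1$, the increments of $\rho[x]$ and $x_+$ agree unless $\mathbf 1\{x\ge0\}$ changes between $t$ and $t+1$. In that case they differ by at most $|\nabla x(t)|$.

In the network, replace $|x|$, $\max(x,x')$ and $\min(x,x')$ by
$$2\rho[x]-x,\qquad x+\rho[x'-x],\qquad x-\rho[x-x'],$$
and call the result $\bar F$. For $t\ge1$, each replacement copies an increment of one of its arguments, up to sign. So every argument of $\rho$ has increments of magnitude at most $2$ for $t\ge1$.

After $i$ applications of $\rho$, the set $[N]$ splits into at most $2^i$ intervals on which the increments of all sequences built so far are constant. Indeed, the next argument of $\rho$ is affine on each such interval together with the following point. Its sign indicator therefore changes at most once there, and each interval splits in at most two.

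It follows that $|\rho[x]-x_+|\le2^J$ at every application. The exact operations are 1-Lipschitz in the maximum norm, so
$$|\bar F-F|\le J2^{J+1}=U/4.$$
Thus $b=[N]\cap\{\bar F\ge U/2\}$ is nonempty exactly when $\varphi$ is satisfiable. One filter produces the output $z=2C_b-I$. It is settled and odd for $t\ge1$, and it is eventually positive exactly when $\varphi$ is satisfiable.

*Registers and scales.* We store $I$, $E$, the running minimum, the running maximum and the current $x_k$ or $y_k$, and we use two scratch registers. Each $y_k$ is recomputed when needed, which changes neither its values nor its scale. The program thus fits in eight registers and has polynomially many instructions.

The scales of $I$ and $E$ are $\mathcal O(1)$ and $\mathcal O(N)$. Moreover, $|x(1)|=|\nabla x(0)|$ is at most the scale of $x$. So each of the at most $J$ operations multiplies the largest scale by at most a constant and adds $\mathcal O(N)$. The final filter costs a further factor $\mathcal O(N)$. Hence $K=2^{\mathcal O(n+m)}$, and the step size (11) satisfies $\eta\le2^{C(n+m)}$ for an absolute constant $C$.

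By Lemma 5, an algorithm for CHOICE with running time $\eta^c\operatorname{poly}(\ell)$ decides $\varphi$ in time $2^{cC(n+m)}\operatorname{poly}(n+m)$. For $c<c_0/C$, this contradicts ETH. ∎
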